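\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Stein Loss Approach to Convergence of Sparse Kalman ECM Algorithms for Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kalman Expectation Conditional Maximization (KECM) algorithm of Ho and Xin estimates the covariance of asset returns from prices that are noisy, asynchronous and subject to jumps. For a Laplace jump prior they showed that the iterates are bounded and that every limit point is a feasible fixed point at which the log posterior is stationary. Their proof uses three boundedness lemmas, the Kalman prediction covariances and Zangwill's convergence theorem.

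We give a direct proof that uses none of these. It rests on one identity, which writes the negative logarithm of an inverse Wishart or inverse gamma kernel as its minimum plus a multiple of Stein's loss. Applied to the prior, the identity confines the iterates. Applied to the M-steps, it forces successive variance estimates together. All that we use about the nonsmooth jump step is that it maximizes. The assumptions on the pattern of observed prices turn out to be unnecessary.
\end{abstract}

\section{Introduction}

A minimum variance portfolio is computed from an estimate of the return covariance $\Gamma$, and its weights involve the inverse of that estimate. When the estimate comes from an iterative method, one therefore wants to know that the iterates neither grow without bound nor approach a singular matrix. One also wants their limit points to solve the estimating equations.

With high frequency data a natural iterative method is the Kalman-EM algorithm \cite{CPA}, which handles microstructure noise and asynchronous trading by treating efficient prices as latent variables. Ho and Xin \cite{HX,HX19} added sparse jumps to the model and maximized over one block of parameters at a time. Their convergence result for the resulting KECM algorithm with a Laplace jump prior has three parts \cite[Corollary 4, Theorems 5 and 6]{HX}:
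\begin{enumerate}
\item The iterates are bounded and all their limit points are feasible.
\item Every limit point is left unchanged by each conditional M-step.
\item At any point with this property the log posterior has zero gradient in the smooth blocks, and zero belongs to its subdifferential in the jump block.
\end{enumerate}

Several approaches lead to results of this kind. The classical one \cite{Wu,MR} applies Zangwill's theorem \cite{Za}, for which one must show that the iterates stay in a compact set, that the iteration map is closed, and that ascent is strict outside the solution set. This is the route of \cite{HX}. Compactness is its longest part. It takes three successive lemmas, starting from the Kalman prediction covariances, and assumes that some price is observed at every time and that every asset is observed after the first time.

A second approach is the theory of block coordinate methods \cite{GS,Ts,RHL}. It allows nonsmooth terms \cite{Ts,RHL}, and typically extracts limits of the intermediate points of a sweep and identifies them using uniqueness of block optimizers. A third views EM as a proximal method and uses Clarke subdifferentials \cite{CHP}. Neither approach supplies part 1, since compact level sets, coercivity or the existence of a limit point is taken as a hypothesis.

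In this paper we obtain all three parts from Jensen's inequality and the identity \eqref{eq:identity} below. Two observations shorten the argument. First, the likelihood is at most the product of the peak heights of the noise densities. With this bound the negative log posterior dominates, up to a constant, a sum of nonnegative terms that controls all parameters at once. Second, to test a block for optimality at a limit point one only needs to control the blocks updated \emph{before} it. The blocks before the jumps have closed form updates whose gains can be computed exactly, and the single block after the jumps is optimal at every iterate. Thus we never examine how the solution of the $\ell_1$ problem depends on its data, and we invoke no convergence theorem.

The tools themselves are known. The Jensen inequality \eqref{eq:jensen} is from \cite{DLR} and the loss is Stein's \cite{JS}. The closest earlier use of an exact gain that we know is by Kunstner, Kumar and Schmidt \cite{KKS}. They bound the divergence between successive EM iterates in an exponential family by the increase in log likelihood, and note that conjugate priors act as barriers. That the last two blocks of a sweep need no strict convexity appears in \cite{GS}; see also \cite{Ts}. Passing to the limit in an inequality such as \eqref{eq:almost} is done for one block in \cite[Theorem 1]{RHL}. Our last step, from fixed points to stationary points, is the usual tangency argument of \cite{Wu,MR,HX}.

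Section 2 sets up the model and the identity, and Section 3 recalls the algorithm. Section 4 proves parts 1--3 as Corollary \ref{cor:bounded} and Theorems \ref{thm:limit} and \ref{thm:stationary}, and then treats the spike and slab prior. Section 5 concludes. The appendix matches our formulas with those printed in \cite{HX}.

\section{Return Model and Priors}

\subsection{Distribution of Log-Prices and Observations}

There are $N$ assets and $T\ge2$ times. The vector of efficient log prices starts from $X(1)\sim\mathcal N(\mu,K)$, with $\mu$ and $K\succ0$ known, and evolves by
\[
X(t)=X(t-1)+d+j(t)+V(t),\qquad V(t)\sim\mathcal N(0,\Gamma),\qquad 2\le t\le T.
\]
Here $d$ is the drift and $j(t)$ is the vector of jumps. Asset $n$ is observed at an arbitrary set $\mathcal T_n$ of $M_n\ge0$ times, at which
\[
Y_n(t)=X_n(t)+W_n(t),\qquad W_n(t)\sim\mathcal N(0,s_n).
\]
The variables $X(1)$, $V(t)$, $W_n(t)$ are independent, and the observed values $y$ are fixed throughout. The jump $j_n(t)$ has a Laplace prior with unknown scale $w_n(t)$. In \cite{HX}, $s_n$ is written $\sigma_{o,n}^2$ and $w_n(t)$ is written $\lambda_n(t)^{-1}$. The parameter has five blocks,
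\[
\theta=[\theta_1,\dots,\theta_5]=[d,\Gamma,s,j,w],
\]
and the feasible set $\Omega$ is the open set on which the symmetric matrix $\Gamma$ is positive definite and all $s_n$ and $w_n(t)$ are positive.

Given $\theta$, the pair $(X,Y)$ is normal. Its mean is affine in $(d,j)$, and its covariance is positive definite and affine in $(\Gamma,s)$. Hence $\log p(y|\theta)$ is smooth on $\Omega$ and concave in $j$, and the conditional mean and covariance of $X$ given $y$ are continuous in $\theta$. Also, since a normal density is largest at its mean,
\begin{equation}\label{eq:peak}
p(y|\theta)=\int p(y|x,\theta)\,p(x|\theta)\,dx\le\prod_{n=1}^N(2\pi s_n)^{-M_n/2}.
\end{equation}

\subsection{Prior Distributions}

For $a>0$ and positive definite $m\times m$ matrices $B$ and $V$, put
\[
\phi(V;a,B)=a\log\det V+\tr(BV^{-1}).
\]
Positive numbers are the case $m=1$. The priors are $\mathcal N(\bar D,\sigma_D^2I)$ for $d$, an inverse Wishart kernel for $\Gamma$, and the inverse gamma laws $IG(\alpha_o,\beta_o)$ for $s_n$ and $IG(\alpha_\lambda,\beta_\lambda)$ for $w_n(t)$. Given its scale $w$, a jump has density $e^{-|j|/w}/(2w)$. Up to a constant, the negative log prior is therefore
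\begin{align}
P(\theta)&=\frac{\|d-\bar D\|^2}{2\sigma_D^2}+\phi\Big(\Gamma;\frac\nu2,\frac{W_o}2\Big)+\sum_n\phi(s_n;\alpha_o+1,\beta_o)+Q,\label{eq:prior}\\
Q&=\sum_{n,t}\phi\big(w_n(t);b,\beta_\lambda+|j_n(t)|\big),\qquad b=\alpha_\lambda+2.\notag
\end{align}
Here $W_o\succ0$ and all scalar hyperparameters are positive. We allow any exponent $\nu>0$, which covers both normalizations occurring in \cite{HX} (see the appendix). Up to a constant, the log posterior is the continuous function
\[
L(\theta)=\log p(y|\theta)-P(\theta).
\]

\subsection{Stein Loss Representation}

Stein's loss between positive definite $m\times m$ matrices is
\[
\delta(U,V)=\tr(UV^{-1})-\log\det(UV^{-1})-m .
\]
Expanding the right side below verifies the identity
\begin{equation}\label{eq:identity}
\phi(V;a,B)=a\,\delta(B/a,V)+a\log\det(B/a)+am .
\end{equation}

If $u_1,\dots,u_m$ are the eigenvalues of $V^{-1/2}UV^{-1/2}$, then $\delta(U,V)=\sum_l\psi(u_l)$, where $\psi(u)=u-1-\log u$. The function $\psi$ decreases strictly from $\infty$ to $0$ on $(0,1]$ and increases strictly to $\infty$ on $[1,\infty)$. So $\delta\ge0$, with equality only for $U=V$, and $B/a$ is the unique minimizer of $\phi(\cdot\,;a,B)$. For $c\ge0$ let $\kappa(c)<\infty$ be the largest value of $\max(u,1/u)$ subject to $\psi(u)\le c$. Then
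\begin{equation}\label{eq:sandwich}
\delta(U,V)\le c\ \Longrightarrow\ \kappa(c)^{-1}V\preceq U\preceq\kappa(c)V,
\qquad\text{and}\qquad \lim_{c\to0}\kappa(c)=1 .
\end{equation}

\section{KECM Algorithm for the Laplace Prior}

\subsection{E-step}

Write $\E_{\theta'}$ for expectation over $X$ under $p(x|y,\theta')$. The E-step forms
\[
\G(\theta,\theta')=\E_{\theta'}\log p(X,y|\theta)-P(\theta).
\]
In practice it is evaluated by a Kalman smoother, whose recursions we shall not need. Since $p(y|\theta)/p(y|\theta')=\E_{\theta'}[p(X,y|\theta)/p(X,y|\theta')]$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\G(\theta,\theta')-\G(\theta',\theta')\le L(\theta)-L(\theta').
\end{equation}
Writing out the normal densities and adding \eqref{eq:prior}, we find
\begin{equation}\label{eq:G}
\begin{split}
-\G(\theta,\theta')={}&\frac{\|d-\bar D\|^2}{2\sigma_D^2}+\phi\Big(\Gamma;a_0,\frac{W_o+R}2\Big)\\
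&+\sum_n\phi\Big(s_n;a_n,\beta_o+\frac{e_n}2\Big)+Q+c(\theta').
\end{split}
\end{equation}
Here $a_0=(T-1+\nu)/2$ and $a_n=\alpha_o+1+M_n/2$ for $1\le n\le N$. With $r(t)=X(t)-X(t-1)-d-j(t)$,
\[
R=\sum_{t=2}^T\E_{\theta'}\big[r(t)r(t)^\top\big],\qquad
e_n=\sum_{t\in\mathcal T_n}\E_{\theta'}\big[(y_n(t)-X_n(t))^2\big],
\]
and $c(\theta')$ is a constant minus $\E_{\theta'}\log p(X(1))$. Only the first two conditional moments of $X$ enter, so $\G$ is continuous on $\Omega\times\Omega$.

\subsection{Conditional M-steps}

The algorithm maximizes $\G(\cdot,\Theta^{(k)})$ over the five blocks in order. We write the iterates as $\Theta^{(k)}=[d^{(k)},\Gamma^{(k)},s^{(k)},j^{(k)},w^{(k)}]$, and $\theta_{i:l}$ stands for blocks $i$ through $l$.

\begin{algorithm}[H]
\caption{KECM iteration of \cite{HX} with Laplace jump prior}
\label{alg:kecm}
\begin{algorithmic}
\STATE \textbf{Input:} any $\Theta^{(0)}\in\Omega$
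\FOR{$k=0,1,2,\dots$}
\FOR{$i=1,\dots,5$}
\STATE $\Theta_i^{(k+1)}=\arg\max_v\ \G\big([\Theta^{(k+1)}_{1:i-1},v,\Theta^{(k)}_{i+1:5}],\Theta^{(k)}\big)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

By \eqref{eq:G} each step has a unique feasible solution. In $d$, the function $-\G$ is quadratic with Hessian $\sigma_D^{-2}I+(T-1)\Gamma^{-1}$. In $j$ it is a positive definite quadratic plus a weighted $\ell_1$ norm. In each of $\Gamma$, $s_n$ and $w_n(t)$ it is a constant plus some $\phi(\cdot\,;a,B)$, so the update is $B/a$. In particular
\begin{equation}\label{eq:w}
w_n^{(k)}(t)=\big(\beta_\lambda+|j_n^{(k)}(t)|\big)/b\qquad\text{for all }k\ge1 .
\end{equation}

\section{Convergence of the KECM Iterates}

\subsection{Laplace Prior}

We first apply the identity to the prior.

\begin{lemma}\label{lem:level}
For every real $\ell$ the set $\{\theta\in\Omega:L(\theta)\ge\ell\}$ is compact.
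\end{lemma}

\begin{proof}
By \eqref{eq:peak}, $-L(\theta)\ge P(\theta)+\frac12\sum_nM_n\log(2\pi s_n)$. Up to a constant, the last sum just changes $\alpha_o+1$ to $a_n$ in \eqref{eq:prior}. Applying \eqref{eq:identity} to each $\phi$ gives a constant $C$ such that
\begin{align*}
C-L(\theta)\ge{}&\frac{\|d-\bar D\|^2}{2\sigma_D^2}+\frac\nu2\,\delta\Big(\frac{W_o}{\nu},\Gamma\Big)+\sum_na_n\,\delta\Big(\frac{\beta_o}{a_n},s_n\Big)\\
&+b\sum_{n,t}\bigg[\log\Big(1+\frac{|j_n(t)|}{\beta_\lambda}\Big)+\delta\Big(\frac{\beta_\lambda+|j_n(t)|}{b},w_n(t)\Big)\bigg].
\end{align*}
Every term on the right is nonnegative, so each is at most $C-\ell$ on the given set. This bounds $d$ and $j$. By \eqref{eq:sandwich} it also bounds the eigenvalues of $\Gamma$, the $s_n$ and the $w_n(t)$ above and away from zero. Thus the set lies in a compact subset of $\Omega$, and it is closed there because $L$ is continuous.
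\end{proof}

Next we apply the identity to the M-steps. Put $\varepsilon_k=L(\Theta^{(k+1)})-L(\Theta^{(k)})$.

\begin{lemma}\label{lem:gain}
For every $k$, every block $i$ and every feasible value $v$ of that block,
\begin{equation}\label{eq:almost}
\G\big([\Theta^{(k+1)}_{1:i-1},v,\Theta^{(k)}_{i+1:5}],\Theta^{(k)}\big)\le\G(\Theta^{(k)},\Theta^{(k)})+\varepsilon_k .
\end{equation}
Moreover,
\begin{equation}\label{eq:gain}
\frac{\|d^{(k+1)}-d^{(k)}\|^2}{2\sigma_D^2}+a_0\,\delta(\Gamma^{(k+1)},\Gamma^{(k)})+\sum_na_n\,\delta(s_n^{(k+1)},s_n^{(k)})\le\varepsilon_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $g_i\ge0$ be the increase of $\G(\cdot,\Theta^{(k)})$ in step $i$. By \eqref{eq:jensen}, $g_1+\dots+g_5\le\varepsilon_k$. Since step $i$ maximizes over $v$, the left side of \eqref{eq:almost} is at most $\G(\Theta^{(k)},\Theta^{(k)})+g_1+\dots+g_i$. This proves \eqref{eq:almost}.

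Step 1 minimizes a quadratic with Hessian at least $\sigma_D^{-2}I$, so $g_1$ is at least the first term of \eqref{eq:gain}. Steps 2 and 3 replace the argument $V$ of a function $\phi(V;a,B)$ by $B/a$. By \eqref{eq:identity}, $g_2$ and $g_3$ therefore equal the other two terms.
\end{proof}

\begin{corollary}\label{cor:bounded}
The iterates of Algorithm \ref{alg:kecm} lie in a compact subset of $\Omega$, so they are bounded and have only feasible limit points. Also $\varepsilon_k\to0$.
\end{corollary}

\begin{proof}
By \eqref{eq:gain}, $\varepsilon_k\ge0$. The iterates therefore stay in the compact set $\{L\ge L(\Theta^{(0)})\}$. As $L$ is bounded on that set, $\sum_k\varepsilon_k<\infty$.
\end{proof}

As in \cite{HX}, let $\mathcal S$ be the set of $\theta\in\Omega$ that no conditional M-step changes. That is,
\begin{equation}\label{eq:S}
\G\big([\theta_{1:i-1},v,\theta_{i+1:5}],\theta\big)\le\G(\theta,\theta)
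\end{equation}
for $i=1,\dots,5$ and all feasible $v$.

\begin{theorem}\label{thm:limit}
Every limit point of the iterates of Algorithm \ref{alg:kecm} lies in $\mathcal S$.
\end{theorem}

\begin{proof}
Let $\Theta^{(k)}\to\theta$ along a subsequence. By Corollary \ref{cor:bounded}, $\theta\in\Omega$ and $\varepsilon_k\to0$. Then \eqref{eq:gain} and \eqref{eq:sandwich} give $\Theta^{(k+1)}_{1:3}\to\theta_{1:3}$ along the same subsequence. For $i\le4$ no other block of $\Theta^{(k+1)}$ appears on the left of \eqref{eq:almost}, so by continuity of $\G$ the limit of \eqref{eq:almost} is \eqref{eq:S}. For $i=5$, condition \eqref{eq:S} says that $w_n(t)=(\beta_\lambda+|j_n(t)|)/b$, which is the limit of \eqref{eq:w}.
\end{proof}

The function $L$ is smooth in blocks $1,2,3,5$ and concave in block $4$. We write $\partial_{\theta_4}L$ for its subdifferential in block $4$, in the sense appropriate to concave functions.

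\begin{theorem}\label{thm:stationary}
If $\theta^*\in\mathcal S$, then $\nabla_{\theta_i}L(\theta^*)=0$ for $i\in\{1,2,3,5\}$, and $0\in\partial_{\theta_4}L(\theta^*)$.
\end{theorem}

\begin{proof}
The prior cancels in $H(\theta)=\G(\theta,\theta^*)-L(\theta)$, so $H$ is smooth on $\Omega$. By \eqref{eq:jensen} it is largest at $\theta^*$, whence $\nabla H(\theta^*)=0$. If $\theta$ differs from $\theta^*$ in one block only, \eqref{eq:S} gives
\[
L(\theta)-L(\theta^*)\le H(\theta^*)-H(\theta)=o(\|\theta-\theta^*\|).
\]
Thus every one-sided directional derivative of $L$ at $\theta^*$ within a block is nonpositive. In a smooth block this means that the gradient vanishes. In the concave block it means that $\theta_4^*$ is a maximizer, that is, $0\in\partial_{\theta_4}L(\theta^*)$.
\end{proof}

This completes the proof of the convergence result of \cite{HX}.

\begin{remark}
The experiments in \cite{HX} stop once $\|\Gamma^{(k+1)}-\Gamma^{(k)}\|_F<\rho\|\Gamma^{(k)}\|_F$, for a tolerance $\rho\in(0,1)$. Inequality \eqref{eq:gain} bounds the time this takes. Write $\Gamma=\Gamma^{(k)}$ and $A=\Gamma^{-1/2}\Gamma^{(k+1)}\Gamma^{-1/2}-I$. Then
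\[
\|\Gamma^{(k+1)}-\Gamma\|_F^2=\tr(A\Gamma A\Gamma)\le\|A\|_{\rm op}^2\|\Gamma\|_F^2 ,
\]
so if the test fails, $I+A$ has an eigenvalue $u$ with $|u-1|\ge\rho$. Since $\psi(1-\rho)\ge\psi(1+\rho)$, this forces $\varepsilon_k\ge a_0\psi(1+\rho)$. Hence the test fails for at most
\[
\frac{\max_\Omega L-L(\Theta^{(0)})}{a_0\,(\rho-\log(1+\rho))}
\]
values of $k$.
\end{remark}

\subsection{Spike and Slab Prior}

For the second algorithm of \cite{HX} the fourth block is $\theta_4=(z,j)$, where $z_n(t)\in\{0,1\}$ and $j_n(t)=0$ whenever $z_n(t)=0$. The fifth block is the probability $\zeta\in(0,1)$ of no jump, and a sixth block holds the slab variances $\tau_n(t)>0$. Let $N_0$ and $N_1$ count the zeros and ones in $z$. In the definitions of $P$, $L$ and $\G$ we replace $Q$ by
\begin{equation}\label{eq:Qss}
\begin{split}
Q={}&-(\alpha_\zeta+N_0)\log\zeta-(\beta_\zeta+N_1)\log(1-\zeta)+\frac{N_1}2\log2\pi\\
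&+\sum_{n,t}\phi\Big(\tau_n(t);\ \alpha_j+1+\frac{z_n(t)}2,\ \beta_j+\frac{j_n(t)^2}2\Big),
\end{split}
\end{equation}
again with positive hyperparameters. Steps 1--3 are unchanged. Step 4 updates $(z,j)$ by some rule, and steps 5 and 6 take the exact maximizers
\begin{equation}\label{eq:hyper}
\zeta=\frac{\alpha_\zeta+N_0}{\alpha_\zeta+\beta_\zeta+N(T-1)},\qquad
\tau_n(t)=\frac{\beta_j+j_n(t)^2/2}{\alpha_j+1+z_n(t)/2}.
\end{equation}
Part (a) below is \cite[Theorem 7]{HX}.

\begin{theorem}\label{thm:spike}
\textup{(a)} Whatever the rule in step 4, every fixed point $\theta^*$ of the iteration satisfies $\nabla_{\theta_i}L(\theta^*)=0$ for $i\in\{1,2,3,5,6\}$.

\textup{(b)} If step 4 never decreases $\G(\cdot,\Theta^{(k)})$, then the iterates stay in a compact feasible set, and every limit point $\theta^*$ satisfies the same equations. If step 4 is an exact maximization, with ties broken in any way, then $\theta^*$ maximizes $\G(\cdot,\theta^*)$ in each of the six blocks.
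\end{theorem}

\begin{proof}
(a) A fixed point maximizes $\G(\cdot,\theta^*)$ in each block $i\ne4$. The functions $L$ and $H$ are smooth in these blocks, so the proof of Theorem \ref{thm:stationary} applies to each of them.

(b) There are finitely many $z$. For each, the two terms of \eqref{eq:Qss} containing $\zeta$ are nonnegative, and their sum tends to infinity as $\zeta$ tends to $0$ or $1$. By \eqref{eq:identity}, each term $\phi(\tau_n(t);a,B)$ of \eqref{eq:Qss} is a constant plus
\[
a\log\Big(1+\frac{j_n(t)^2}{2\beta_j}\Big)+a\,\delta(B/a,\tau_n(t)).
\]
So Lemma \ref{lem:level} follows as before. All six gains are nonnegative, which gives \eqref{eq:gain} and Corollary \ref{cor:bounded}. It also gives \eqref{eq:almost}, with six blocks, for $i\le3$, and for $i=4$ when step 4 is exact. The proof of Theorem \ref{thm:limit} shows that $\theta^*$ is optimal in these blocks. It is optimal in blocks 5 and 6 because \eqref{eq:hyper} holds for all $k\ge1$ and passes to the limit. Now argue as in (a).
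\end{proof}

\begin{remark}
It is also stated in \cite{HX}, without a separate proof, that boundedness and the limit point property carry over to the spike and slab algorithm. Part (b) proves such statements for ascending and exact jump steps. The particular threshold printed in \cite{HX} need not give an ascending step (see the appendix), and for that rule we claim only part (a).
\end{remark}

\section{Conclusion}

The convergence result for KECM with a Laplace prior follows from using one identity twice. In the prior it gives compact level sets, and in the M-steps it gives exact gains. The order of the blocks then makes any analysis of the jump step unnecessary. The proof holds for every pattern of missing prices and bounds the number of iterations before the stopping rule is met.

Like the original result, ours concerns limit points. We have not addressed convergence of the whole sequence, or conditions under which a limit point is a global posterior mode.

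\appendix
\begin{center}{\bf APPENDIX}\end{center}

\section{Comparison with the Printed Update Equations}

Here ``HX($l$)'' denotes equation ($l$) of \cite{HX}. Algorithm \ref{alg:kecm} is HX(6). Let $\xi(t)=\E_{\Theta^{(k)}}[X(t)-X(t-1)]$. By \eqref{eq:G} its first four steps, each using the latest values of the other blocks, are
\begin{align*}
d&=\big(\sigma_D^{-2}I+(T-1)\Gamma^{-1}\big)^{-1}\Big(\sigma_D^{-2}\bar D+\Gamma^{-1}\sum_{t=2}^T\big(\xi(t)-j(t)\big)\Big),\\
\Gamma&=\frac{W_o+R}{T-1+\nu},\qquad\qquad s_n=\frac{2\beta_o+e_n}{2\alpha_o+2+M_n},\\
j(t)&=\arg\min_v\ \tfrac12v^\top\Gamma^{-1}v-v^\top\Gamma^{-1}\big(\xi(t)-d\big)+\sum_n\frac{|v_n|}{w_n(t)} .
\end{align*}
These are HX(8)--HX(11), and \eqref{eq:w} is HX(13). The printed denominator in HX(9) corresponds to $\nu=\eta$, whereas the usual inverse Wishart density with $\eta$ degrees of freedom has $\nu=\eta+N+1$. Our results hold for either choice, with the same $\nu$ in the update and in $L$. If jumps are forbidden at unobserved times, as in the experiments of \cite{HX}, one deletes those coordinates of $j$ and $w$ and the proofs are unchanged.

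For the spike and slab prior, \eqref{eq:hyper} is HX(22)--HX(23), with absent jumps counted by $z$. The normalization \eqref{eq:Qss} is chosen so that these printed updates are exact maximizers. It takes the jump density with respect to the sum of Lebesgue measure and a unit mass at zero. It also uses the beta kernel $\zeta^{\alpha_\zeta}(1-\zeta)^{\beta_\zeta}$, because HX(22) is a posterior mean under $\mathrm{Beta}(\alpha_\zeta,\beta_\zeta)$ rather than a mode.

Finally, in a single jump coordinate $x$, the function $-\G-Q$ equals $(x-h)^2/(2q)$ plus a constant, for some $h$ and some $q>0$. With slab variance $\tau$, the choice $z=1$ is optimal for $\G$ exactly when
\[
\frac{h^2}{2q}-\frac{h^2}{2(q+\tau)}\ge\log\frac{\zeta}{1-\zeta}+\frac12\log(2\pi\tau).
\]
The rule HX(19) integrates over the slab value instead of maximizing, and has $\frac12\log(1+\tau/q)$ as its last term. Between the two thresholds it selects the value of $z$ that is worse for $\G$. This is the reason for the hypothesis in Theorem \ref{thm:spike}(b).

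\end{document}
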